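# Proportional Sharing in Risk-Averse Bargaining: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Gutjahr, Kovacevic, and Wozabal (2023) study agents with coherent risk preferences who divide a random profit. Their main theorem states that Pareto optimality, symmetry, and invariance under equal splits force the maximal total acceptability to be shared in proportion to the agents' positive stakes. Its proof goes through weak compactness and a perturbation analysis. **Methodology/results:** We replace both by one lemma on side payments. The new proof takes less than a page and needs no topological assumption on the project. It gives the theorem from the three axioms alone when the stakes have rational ratios, and for all positive stakes when the solution is also continuous in the size of the endowments. The original proof uses continuity without assuming it, and we show that the printed statement is false without it. If symmetry is replaced by the requirement that a larger stake never receive less, one comparison of two players gives the formula for all positive stakes, with no limit argument. **Managerial implications:** Where an efficient agreement exists, the proportional rule keeps its justification. No further axiom is needed if the stakes are whole multiples of a monetary unit.

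*Key words:* stochastic bargaining games; coherent risk measures; proportional rule; side payments

---

## 1. Introduction

Partners in a risky project must agree in advance on how to run it and on who receives what in each state of the world. Gutjahr, Kovacevic, and Wozabal (2023), henceforth GKW, treat this as a bargaining problem. Each player has a stake, namely the acceptability of the endowment she gives up. Theorem 1 of GKW asserts that three axioms hold exactly when the largest achievable total acceptability is divided in proportion to the stakes.

Their proof, the only one we know for this model, rests on four lemmas and two propositions. It uses the Banach–Alaoglu theorem in an argument that the bargaining set is compact, and a perturbation analysis to show that the optimal total is continuous in the stakes. It then settles rational stakes by splitting the players into equal pieces, and passes to a limit.

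The last step has a gap. Only one side of the formula is shown to be continuous. The other side is the bargaining solution, whose continuity does not follow from the axioms. **The theorem is false as printed, so we do not prove it in that form.** We prove it with continuity added, and we determine exactly where it holds without this addition.

Proportionality has long been derived from immunity to merging, splitting, or reallocating deterministic claims (O'Neill 1982, Moulin 1987, Chun 1988, de Frutos 1999, Ju et al. 2007, Hougaard 2009). Replication of players appears in bargaining theory in Kalai (1977). Closest to our subject are Calleja and Llerena (2022), who allow only splits into, and mergers of, identical claimants in bankruptcy problems. They obtain the proportional rule for positive rational claims, and for all claims after adding claims continuity or claim monotonicity. In their model the amount to be divided is given, whereas here it results from an optimization over decisions and random payoffs.

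The splitting argument below is the one used by GKW and in this literature. Side payments also occur in GKW, in their Proposition 2 and Corollary 1. The simplification comes from applying side payments first, before any optimizer is known to exist.

Our contributions are the following.

1. We give an elementary proof of the characterization, for commensurable stakes under the original axioms and for arbitrary positive stakes under continuity. The optimal total does not depend on the endowments as long as the problem is feasible, so no perturbation analysis is needed. Pareto optimality itself implies that this total is attained, so no compactness is needed.

2. We show that order preservation can replace both symmetry and continuity. The proof is the classical test for equality of ratios due to Eudoxus (Euclid, Book V, Definition 5).

3. We show that, among problems with an attained optimum, the original axioms force proportionality only when the stakes are commensurable or there is no surplus. We also show that attainment can fail under the assumptions of GKW.

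Section 2 presents the model and the characterizations, Section 3 examines their limits, and Section 4 concludes. The proofs are in the appendix, where A.1 and A.2 contain the entire proof of the main theorem. Statement numbers attributed to GKW refer to their manuscript version.

## 2. The Bargaining Problem

Section 2.1 fixes the model and describes the bargaining set. Section 2.2 states the axioms and the results.

### 2.1. Setting & Side Payments

Fix a probability space and $1\le p\le\infty$. A functional $\mathcal A:\mathcal L^p\to\mathbb R$ is a *coherent acceptability functional* if it is monotone and satisfies

$$\mathcal A(\lambda X)=\lambda\mathcal A(X),\qquad \mathcal A(X+Y)\ge\mathcal A(X)+\mathcal A(Y),\qquad \mathcal A(X+c)=\mathcal A(X)+c$$

for all $X,Y\in\mathcal L^p$, $\lambda\ge0$, and $c\in\mathbb R$. These three properties are called homogeneity, superadditivity, and translation invariance.

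**Definition 1.** An *instance* $I=(R,M,\mathcal A)$ consists of a set $N$ of $n\ge1$ players, endowments $R_i\in\mathcal L^p$, coherent acceptability functionals $\mathcal A_i$, and profits $M_x\in\mathcal L^p$ indexed by a set $\mathcal X$ of decisions. The *stakes* $v_i=\mathcal A_i(R_i)$ are required to be positive, and we put $V=\sum_i v_i$. The stakes are *commensurable* if all ratios $v_i/v_j$ are rational.

A *plan* is a pair $(x,L)$ with $x\in\mathcal X$, $L_i\in\mathcal L^p$, and $\sum_iL_i=M_x$ almost surely. Its *worth* is $\sum_i\mathcal A_i(L_i)$. The bargaining set is

$$\mathcal U(I)=\{u\in\mathbb R^N:\ \text{some plan satisfies } v_i\le u_i\le\mathcal A_i(L_i)\text{ for all } i\}.$$

The instance is *feasible* if $\mathcal U(I)\neq\emptyset$. In that case we set

$$z(I)=\sup\Big\{\sum_i u_i:\ u\in\mathcal U(I)\Big\},\tag{1}$$

and we call $I$ *regular* if the supremum is attained. This is the quantity $z$ of GKW, who write it as a maximum.

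We use two operations, both of which leave $M$ unchanged. A *split* replaces one player $i$ by $\ell$ clones, each with endowment $R_i/\ell$ and functional $\mathcal A_i$. The *rescaling* $I_t$, for $t\in(0,1]^N$, replaces each $R_i$ by $t_iR_i$. By homogeneity, the new stakes are $v_i/\ell$ and $t_iv_i$, respectively.

**Lemma 1 (Side Payments).** *Let $T(I)$ be the set of real numbers that are at most the worth of some plan. Then*

$$\mathcal U(I)=\Big\{u\in\mathbb R^N:\ u\ge v,\ \sum_i u_i\in T(I)\Big\}.\tag{2}$$

*If $I$ is feasible, then:*

*(a) A point $u\in\mathcal U(I)$ is Pareto optimal if and only if $\sum_iu_i=z(I)$.*

*(b) If all stakes are equal, $\mathcal U(I)$ is invariant under permutations of the players.*

*(c) Every split or rescaling of $I$ is feasible, has the same value $z$, and is regular if and only if $I$ is.*

### 2.2. Axioms & Characterization

**Definition 2.** A *domain* $\mathcal D$ is a class of feasible instances that is closed under splits and rescalings. A *bargaining solution* on $\mathcal D$ is a map $F$ with $F(I)\in\mathcal U(I)$ for all $I\in\mathcal D$. It is *proportional at* $I$ if $z(I)<\infty$ and

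$$F_i(I)=\frac{v_i}{V}\,z(I)\qquad\text{for all } i\in N.\tag{3}$$

By Lemma 1(c), the feasible instances form a domain, and so do the regular ones. Both classes remain domains if we impose Assumption 1 of GKW, which requires $\mathcal X$ to be compact and $x\mapsto M_x$ to be weakly continuous. We do not need that assumption.

The first three axioms are those of GKW. Each axiom is imposed for all $I\in\mathcal D$.

**Axiom 1 (PAR).** $F(I)$ is Pareto optimal in $\mathcal U(I)$.

**Axiom 2 (SYM).** If all stakes are equal and $\mathcal U(I)$ is invariant under permutations of the players, then all $F_i(I)$ are equal.

**Axiom 3 (STR).** If player $i$ is split into $\ell$ clones, each clone receives $F_i(I)/\ell$ and every other player $j$ still receives $F_j(I)$.

The fourth axiom supplies the continuity missing from their limit argument. It holds, in particular, whenever $F$ is norm continuous in $R$.

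**Axiom 4 (CON).** $F(I_t)\to F(I)$ as $t\to(1,\dots,1)$ in $(0,1]^N$.

**Theorem 1.** *Let $F$ be a bargaining solution on a domain $\mathcal D$.*

1. *If $F$ is proportional at every instance, it satisfies Axioms 1–4.*
2. *If $F$ satisfies Axioms 1–3, then every instance in $\mathcal D$ is regular, and $F$ is proportional at every instance with commensurable stakes.*
3. *If $F$ satisfies Axioms 1–4, it is proportional at every instance.*

**Remark 1.** Part 1 contains the "if" direction of GKW's theorem, and parts 2 and 3 give the corrected "only if" direction. Rescalings are used only in connection with CON. The printed equivalence therefore holds unchanged on any class of feasible instances with commensurable stakes that is closed under splits.

GKW motivate STR by the principle that larger investments should bring larger shares. A weak form of this principle can be stated as an axiom. In the claims literature it is part of *order preservation* (Aumann and Maschler 1985).

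**Axiom 5 (ORD).** If $v_i>v_j$, then $F_i(I)\ge F_j(I)$.

**Theorem 2.** *A bargaining solution on a domain satisfies PAR, STR, and ORD if and only if it is proportional at every instance.*

The product form in Theorem 2 of GKW also has a short proof.

**Corollary 1.** *For a regular instance, the vector in (3) is the unique maximizer of $\prod_i(u_i-v_i)^{v_i}$ over $\mathcal U(I)$.*

## 3. Limits of the Characterization

Section 3.1 shows that CON cannot be dropped from Theorem 1. Section 3.2 discusses when a solution exists.

### 3.1. Incommensurable Stakes

If $z(I)=V$, then $\mathcal U(I)=\{v\}$ and every solution is proportional at $I$. Apart from this case, part 2 of Theorem 1 cannot be extended to any further regular instance.

**Proposition 1.** *On every domain of regular instances there is a bargaining solution $F^*$ that satisfies Axioms 1–3 but is not proportional at any instance with incommensurable stakes and $z(I)>V$.*

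The solution $F^*$ groups players whose stakes have rational ratios. It gives the whole surplus $z-V$ to the group with the largest total stake.

**Example 1.** Let the probability space be a single point. Every coherent acceptability functional is then the identity. Under GKW's Assumption 1, every feasible instance is regular, with $z=\max_xM_x$. Thus $F^*$ is defined on their entire domain. For $R=(1,\sqrt2)$ and $M\equiv3$, it selects $(1,2)$, whereas (3) gives

$$\big(3\sqrt2-3,\ 6-3\sqrt2\big)\approx(1.24,\ 1.76).$$

This contradicts the printed theorem.

### 3.2. Existence of a Solution

By Theorem 1, a solution satisfying Axioms 1–4 exists on $\mathcal D$ only if all instances in $\mathcal D$ are regular. Conversely, for a regular instance the vector in (3) lies in $\mathcal U(I)$ by (2). Regularity is therefore also sufficient, and the solution is then unique.

Propositions 1 and 2 of GKW assert that regularity is automatic under their Assumption 1. However, optimal risk allocations are known not to exist in general (see, e.g., the examples in Liebrich 2021). In the present model they can fail to exist with three states and a single decision.

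**Example 2.** Take three equally likely states, and put $a(X)=X(1)-X(2)$ and $b(X)=X(2)-X(3)$. Define

$$\mathcal A_{1}(X)=\mathbb E X-\tfrac19\Big(\sqrt{a(X)^2+b(X)^2}+a(X)\Big),\qquad \mathcal A_{2}(X)=\mathbb E X-\tfrac19\Big(\sqrt{a(X)^2+b(X)^2}-a(X)\Big).$$

Both functionals are continuous, homogeneous, superadditive, translation invariant, and at most $\mathbb E$. If $X\ge0$, then $|a(X)|,|b(X)|\le3\,\mathbb EX$, so $\mathcal A_i(X)\ge0$. Together with superadditivity, this gives monotonicity.

Let $R_1=R_2=1$ and $M=(10,10,9)$. A plan with $a(L_1)=a$ and $b(L_1)=b$ has worth

$$\tfrac{29}{3}-\tfrac19\Big(\sqrt{a^2+b^2}+a\Big)-\tfrac19\Big(\sqrt{a^2+(1-b)^2}+a\Big).$$

Both brackets are nonnegative. The first can vanish only if $b=0$, and the second only if $b=1$. For $b=0$ and $a\to-\infty$, both tend to zero. Hence, by (2),

$$\mathcal U(I)=\{u\ge(1,1):\ u_1+u_2<29/3\}.$$

This set is not closed and has no Pareto optimal point. On a domain containing this instance, no solution satisfies PAR and none is proportional everywhere, so the characterization holds only vacuously.

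Regularity does hold in common cases. Suppose that some player $j$ has $\mathcal A_j\ge\mathcal A_i$ for all $i$, as happens when all players use an Average Value-at-Risk. A plan $(x,L)$ is then worth at most $\mathcal A_j(M_x)$, with equality if $j$ receives everything. A feasible instance of this kind is regular whenever $x\mapsto\mathcal A_j(M_x)$ has a maximizer. For attainment with a fixed decision and law-invariant, upper semicontinuous functionals on an atomless space, see Filipović and Svindland (2008). None of our proofs uses these facts.

## 4. Conclusions

Side payments reduce risk-averse bargaining to the division of one number, and this number is unaffected when players split or scale down their endowments. After this observation, the characterization of proportional sharing is a counting argument. The three axioms of GKW suffice for commensurable stakes. Arbitrary positive stakes need an additional condition, and either continuity or order preservation will do. Existence of an efficient agreement is a separate question that must be checked for the preferences and the project at hand.

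## References

R. J. Aumann and M. Maschler. Game theoretic analysis of a bankruptcy problem from the Talmud. *Journal of Economic Theory*, 36:195–213, 1985.

P. Calleja and F. Llerena. Non-manipulability by clones in bankruptcy problems. *Economics Letters*, 221:110921, 2022. Also UB Economics Working Paper E22/426.

Y. Chun. The proportional solution for rights problems. *Mathematical Social Sciences*, 15:231–246, 1988.

M. A. de Frutos. Coalitional manipulations in a bankruptcy problem. *Review of Economic Design*, 4:255–272, 1999.

Euclid. *Elements*, Book V.

D. Filipović and G. Svindland. Optimal capital and risk allocations for law- and cash-invariant convex functions. *Finance and Stochastics*, 12:423–439, 2008.

W. J. Gutjahr, R. M. Kovacevic, and D. Wozabal. Risk-averse bargaining in a stochastic optimization context. *Manufacturing & Service Operations Management*, 25:323–340, 2023. Manuscript version on Optimization Online.

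J. L. Hougaard. *An Introduction to Allocation Rules*. Springer, 2009.

B.-G. Ju, E. Miyagawa, and T. Sakai. Non-manipulable division rules in claim problems and generalizations. *Journal of Economic Theory*, 132:1–26, 2007.

E. Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. *International Journal of Game Theory*, 6:129–133, 1977.

F.-B. Liebrich. Risk sharing under heterogeneous beliefs without convexity. arXiv:2108.05791, 2021.

H. Moulin. Equal or proportional division of a surplus, and other methods. *International Journal of Game Theory*, 16:161–186, 1987.

B. O'Neill. A problem of rights arbitration from the Talmud. *Mathematical Social Sciences*, 2:345–371, 1982.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

The inclusion "$\subseteq$" in (2) is immediate. Conversely, let $u\ge v$, and let $(x,L)$ be a plan whose worth exceeds $\sum_iu_i$ by $d\ge0$. The payoffs

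$$L_i'=L_i-\mathcal A_i(L_i)+u_i+d/n$$

still sum to $M_x$, and $\mathcal A_i(L_i')=u_i+d/n\ge u_i$. Thus $u\in\mathcal U(I)$, which proves (2).

Claim (b) can be read off from (2). So can (a): a point with total $z$ cannot be dominated, and a point with a smaller total can be raised in one coordinate without leaving $\mathcal U(I)$.

For (c), note that the totals of the points of $\mathcal U(I)$ form the set $T\cap[V,\infty)$. Hence $I$ is feasible exactly when $V\in T$. In that case $z=\sup T$, and $I$ is regular exactly when $z\in T$. Neither operation increases $V$, and $T$ is closed downward, so it suffices to show that neither changes $T$.

A rescaling does not, because plans and their worth do not involve $R$. Nor does a split: dividing $L_i$ equally among the clones preserves the worth of a plan by homogeneity, and pooling the clones' payoffs does not lower it by superadditivity. $\square$

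### A.2. Proof of Theorem 1

*Part 1.* PAR follows from Lemma 1(a), and SYM is evident from (3). A split changes neither $V$ nor $z$ and gives each clone the stake $v_i/\ell$, which yields STR. A rescaling does not change $z$, which yields CON.

*Part 2.* Let $u=F(I)$. By PAR and Lemma 1(a), $\sum_iu_i=z(I)$, so $I$ is regular.

If the stakes are commensurable, write $v_i=k_i\delta$ with $\delta>0$ and positive integers $k_i$. Split each player $i$ in turn into $k_i$ clones. By STR, each clone of $i$ receives $u_i/k_i$. All stakes now equal $\delta$, so these amounts coincide by Lemma 1(b) and SYM. Hence $u$ is a multiple of $v$. Since its total is $z(I)$, (3) holds.

*Part 3.* For integers $m\ge1/\min_iv_i$, put $t_i=\lfloor mv_i\rfloor/(mv_i)\in(0,1]$. The instance $I_t$ has rational stakes $t_iv_i$, so part 2 and Lemma 1(c) give

$$F_i(I_t)=\frac{t_iv_i}{\sum_jt_jv_j}\,z(I).$$

As $m\to\infty$, we have $t\to(1,\dots,1)$, and CON gives (3). $\square$

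### A.3. Proof of Theorem 2

A proportional solution satisfies PAR and STR by Theorem 1. It satisfies ORD because $z\ge V>0$.

Conversely, let $u=F(I)$, so that $u\ge v>0$. If $u$ is not a multiple of $v$, there are players $i\ne j$ and positive integers $k,\ell$ with

$$\frac{u_i}{u_j}<\frac k\ell<\frac{v_i}{v_j}.$$

Split $i$ into $k$ clones and $j$ into $\ell$ clones. A clone of $i$ has a larger stake than a clone of $j$, since $v_i/k>v_j/\ell$. By STR she receives less, since $u_i/k<u_j/\ell$. This contradicts ORD. So $u$ is a multiple of $v$, and its total is $z(I)$ by PAR and Lemma 1(a). $\square$

### A.4. Proof of Corollary 1

For $u\in\mathcal U(I)$, the weighted inequality of arithmetic and geometric means gives

$$\prod_i\Big(\frac{u_i-v_i}{v_i}\Big)^{v_i/V}\le\sum_i\frac{u_i-v_i}{V}\le\frac{z-V}{V}.$$

The left side is a strictly increasing function of the objective. Equality holds throughout exactly when all ratios $u_i/v_i$ agree and $\sum_iu_i=z$. This describes the vector in (3), which belongs to $\mathcal U(I)$ by (2) and regularity. $\square$

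### A.5. Proof of Proposition 1

Call players $i$ and $j$ equivalent if $v_i/v_j$ is rational. The total stake of a class is a positive rational multiple of the stake of each of its members. Different classes therefore have different totals. Let $C$ be the unique class with the largest total $V_C$, and define

$$F_i^*(I)=\begin{cases}v_i+\dfrac{v_i}{V_C}\,(z-V),& i\in C,\\[2mm] v_i,& i\notin C.\end{cases}$$

This vector is at least $v$ and has total $z$. By regularity and Lemma 1, it lies in $\mathcal U(I)$ and is Pareto optimal. If all stakes are equal, then $C=N$ and all players receive the same amount, so SYM holds.

In a split, the clones take the place of their parent in her class. The class totals, $V$, and $z$ are unchanged. Each clone therefore receives $1/\ell$ of her parent's amount and nobody else is affected, so STR holds.

Finally, if the stakes are incommensurable, some player $j$ lies outside $C$. If also $z>V$, she receives $v_j<v_jz/V$, so (3) fails. $\square$
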